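# Minimum $L_1$-norm Estimation of a Time-Varying Drift under Unknown Gaussian Noise and Gross Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimum $L_1$-norm estimator of the function $\theta$ in the model $dX_t=\theta(t)X_t\,dt+\varepsilon\,dG_t$, $X_0>0$, given bounds on $\theta$ and its $m$-th derivative. The noise is an unknown centered Gaussian process with $E(G_t-G_u)^2\le|t-u|^{2H}$, and the path may be altered arbitrarily on an unknown set of small measure $\delta$. The estimator uses none of $\varepsilon,H,\delta$. We prove that its $L_q$-risk is $O(\varepsilon^{m/(m+1-H)}+\delta^{m+1/q})$ for $1\le q<(m+1-H)/(mH)$. For fractional Brownian motion this is the minimax rate, and the threshold for $q$ is sharp. For bounded monotone or convex drifts and an uncorrupted path, a version with no tuning constant attains the corresponding rate in $L_1$.

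## 1 Introduction

Minimum distance estimators are used in inference for diffusion type processes for two reasons. They require no model for the noise, and they resist departures from the model (cf. Millar (1984), Donoho and Liu (1988)). Kutoyants and Pilibossian (1994) studied the minimum $L_1$-norm estimator of a constant drift for the Ornstein-Uhlenbeck process with small noise. Prakasa Rao (2004) treated fractional Brownian noise, and Prakasa Rao (2022a) treated general Gaussian noise. In each case the same estimator converges at the rate $\varepsilon$.

For a constant drift, this rate does not reflect the roughness of the noise. For a drift that is an unknown function of time, the best rate does depend on it. That problem has been studied with kernel estimators by Kutoyants (1994), Mishra and Prakasa Rao (2011) and Prakasa Rao (2022b). The bandwidth has to be matched to the noise, and these estimators are not designed to withstand gross errors. Minimax rates for regression with fractional noise are due to Wang (1996); see also Schmidt-Hieber (2014). Hohage and Werner (2014) analyzed $L_1$-fitting with a tuned penalty for inverse problems whose data are corrupted on a small set. We use a model of gross errors similar to theirs.

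Our aim is to find out whether the minimum $L_1$-norm estimator keeps its two advantages in the nonparametric problem without a loss in rate. The usual argument suggests a loss. It shows that the fitted trajectory is within $O(\varepsilon)$ of the true one, and interpolation then gives only $\varepsilon^{m/(m+1)}$ for a drift with $m$ derivatives. One can do better by comparing the fit with a smoothed version of the path, but that competitor need not be admissible when the true drift touches the constraints.

We show that there is no loss in rate in $L_q$ for $q<q^*=(m+1-H)/(mH)$. For fractional Brownian motion and small $\varepsilon,\delta$, the maximal $L_q$-risk of the estimator has the exact order

$$\varepsilon^{\frac{m}{m+1-H}}+\delta^{m+\frac1q}\quad(1\le q<q^*),\qquad \varepsilon^{\frac{m+1/q}{m+1}}+\delta^{m+\frac1q}\quad(q^*<q\le\infty),$$

and no estimator improves on the first order. The upper bounds hold for every centered Gaussian noise with $E(G_t-G_u)^2\le|t-u|^{2H}$. We treat integer $m$ and a known derivative bound. At $q=q^*$ our bounds differ by a logarithm.

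The main tool is a pathwise inequality: any $n$ increments of the error of an $L_1$-fit are controlled by $n$ increments of the noise. It is in the spirit of the lemma of Marshall (1970) for the least concave majorant, and of the theorem of Shadrin (2001) for least squares splines. Those results concern the uniform norm, which corresponds to $n=1$. The rates above need control uniformly in $n$, and our proof uses neither result.

## 2 Minimum $L_1$-norm Estimation

Let $G$ have continuous paths with $G_0=0$, and let

$$X_t=x_0+\int_0^t\theta(u)X_u\,du+\varepsilon G_t,\qquad 0\le t\le1,\tag{2.1}$$

where $x_0>0$ and $0<\varepsilon\le1/2$. The risk bounds use the following condition.

**(A)** $G$ is centered and Gaussian, and $E(G_t-G_u)^2\le|t-u|^{2H}$ for some $H\in(0,1)$.

Up to a constant factor, (A) covers fractional, sub-fractional and bifractional Brownian motion.

Fix an integer $m\ge1$ and $L>0$. Throughout, $k=m+1$. Let $\Theta(B)$ be the set of functions $\theta$ with $|\theta|\le B$ whose $(m-1)$-th derivative is $L$-Lipschitz. The true drift lies in $\Theta=\Theta(L)$.

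We observe an integrable process $Z$ such that $\Gamma=\{t:Z_t\ne X_t\}$ has Lebesgue measure $|\Gamma|\le\delta$. The set $\Gamma$ and the values of $Z$ on it may depend on $\theta$ and $X$ in any way. The *minimum $L_1$-norm estimator* is any measurable selection

$$(c^*,\theta^*)\in\arg\min_{c\ge0,\ \vartheta\in\Theta(2L)}\int_0^1\Big|Z_t-c\exp\int_0^t\vartheta(u)\,du\Big|\,dt.\tag{2.2}$$

The minimum exists by compactness. The initial value is fitted along with the drift. The bound on $|\vartheta|$ is doubled to keep it inactive. The bound on $\vartheta^{(m)}$ is not relaxed, and the true drift may attain it. The maximal risk of an estimator $\hat\theta$ is

$$R_q(\hat\theta)=\sup_{\theta\in\Theta}\ \sup_Z\ E\min\{1,\|\hat\theta-\theta\|_q\}.$$

Since $\theta^*$ is bounded, the truncation changes its risk by at most a constant factor. Constants $c,C$ in estimates may depend on $m,L,x_0$, and in risk bounds also on $H,q$.

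Write $\operatorname{osc}_If=\sup_If-\inf_If$, omitting $I$ when $I=[0,1]$. For $n\ge1$ and $1\le p<\infty$, let

$$[f]_{n,p}=\sup\Big\{\Big(\sum_{i=1}^n|f(b_i)-f(a_i)|^p\Big)^{1/p}:0\le a_1\le b_1\le\dots\le a_n\le b_n\le1\Big\}.$$

For $p=1$ this is the modulus of variation of Chanturiya (1974). It is a seminorm lying between $\operatorname{osc}f$ and the total variation $\operatorname{TV}(f)$. It is unchanged if the increments are replaced by the oscillations over $[a_i,b_i]$.

We need the following maximal inequality, obtained by standard chaining.

**Lemma 2.1:** Under (A), $\;E[G]_{n,p}\le C_{p,H}\sum_{j\ge0:\,2^j\le n}2^{j(1/p-H)}$.

**Proof:** Let $S_j$ be the $\ell_p$-norm of the $n$ largest absolute increments of $G$ over dyadic intervals of length $2^{-j}$. Every interval splits into dyadic intervals, at most two of each length. Hence $[G]_{n,p}\le2\sum_jS_j$. Clearly $ES_j\le C2^{j(1/p-H)}$, and we use this for $2^j\le n$. For $u>\max(p,1/H)$, Hölder's inequality gives $ES_j\le Cn^{1/p-1/u}2^{j(1/u-H)}$. The sum of these bounds over $2^j>n$ is at most $Cn^{1/p-H}$. ∎

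Let $D^kf$ denote the distributional derivative. A continuous function $f$ on an interval $I$ is *$k$-convex* if $D^kf\ge0$ in the interior of $I$. Such a function has at most $k$ monotone pieces. On the middle half of $I$, the monotone function $f^{(k-1)}/(k-1)!$ lies between divided differences taken in the two outer quarters. Consequently, on the middle half,

$$|f^{(j)}|\le C|I|^{-j}\operatorname{osc}_If,\qquad1\le j\le k-1.\tag{2.3}$$

Whenever $D^kf$ is a measure, Taylor's formula and Markov's inequality for polynomials give

$$\operatorname{ess\,sup}_I|f'|\le C\big(|I|^{-1}\operatorname{osc}_If+|I|^{k-2}|D^kf|(I)\big).\tag{2.4}$$

**Lemma 2.2:** Suppose that $|w^{(k)}|\le2L$ and $\operatorname{osc}w\le1$. Then $\|w'\|_\infty\le C(\operatorname{osc}w)^{m/k}$. If $1\le q<\infty$, $p=(mq+1)/k$ and $n$ is a power of two, then

$$\|w'\|_q\le C\big(n^{-m}+[w]_{n,p}^{p/q}\big).$$

**Proof:** The first bound is (2.4) with $|I|=(\operatorname{osc}w)^{1/k}$.

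Call a dyadic interval $I$ flat if $\operatorname{osc}_Iw\le|I|^k$. On a flat interval, $|w'|\le C|I|^m$. Consider the maximal non-flat dyadic intervals of length at least $1/n$. There are at most $n$ of them, they do not overlap, and each has a flat parent. Hence each satisfies

$$\int_I|w'|^q\le C|I|^{mq+1}\le C(\operatorname{osc}_Iw)^p.$$

Every other point lies in a flat interval of length $1/n$. ∎

## 3 A Variation Inequality for $L_1$-fits

This section is deterministic. Functions $s,f$ on $[0,1]$ are extended by zero. Let $\mathcal P_j$ be the polynomials of degree less than $j$, and put

$$T_jf(y)=\frac1{(j-1)!}\int_y^\infty(t-y)^{j-1}f(t)\,dt.$$

If $f\perp\mathcal P_j$, then $T_jf$ vanishes outside the convex hull of the support of $f$.

Let $\mathcal B$ be the space of continuous functions $w$ on $[0,1]$ such that $D^kw$ is a signed Radon measure on $(0,1)$ with $\int(y(1-y))^{k-1}|D^kw|(dy)<\infty$. Taylor's formula at $1/2$ reads

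$$w=P+\int\phi_y\,D^kw(dy),\qquad P\in\mathcal P_k.\tag{3.1}$$

Here $(k-1)!\,\phi_y(t)=(t-y)_+^{k-1}-1_{\{y<1/2\}}(t-y)^{k-1}$, and the integral converges in total variation. By the same formula and monotone convergence, $\mathcal B$ contains all continuous $k$-convex functions on $[0,1]$. For bounded $s\perp\mathcal P_k$ and $v\in\mathcal B$, we obtain

$$\int sv\,dt=\int T_ks(y)\,D^kv(dy).\tag{3.2}$$

We say that a bounded function $s$ is *aligned* with $w$ if $s\perp\mathcal P_k$ and the measure $(T_ks)\,D^kw$ is nonnegative. First order conditions produce aligned functions.

**Lemma 3.1:** Let $w\in\mathcal B$, let $e$ be measurable, and let $\omega$ be positive and bounded. Suppose that

$$\int_{e\ne0}\omega v\operatorname{sgn}e\,dt+\int_{e=0}\omega|v|\,dt\ge0$$

whenever $v\in\mathcal B$ and $D^kv=\varphi D^kw$ for a bounded Borel function $\varphi\ge0$. Then some $s$ aligned with $w$ satisfies $|s|\le\omega$, and $s=\omega\operatorname{sgn}e$ on $\{e\neq0\}$.

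**Proof:** The functions $s$ with the last two properties form a weak* compact convex set. The left side above is the maximum of $\int sv$ over this set, and the admissible $v$ form a convex cone. By separation in finite dimensions and then compactness, a single $s$ satisfies $\int sv\ge0$ for all admissible $v$. Taking $\varphi=0$ gives $s\perp\mathcal P_k$, and (3.2) then gives alignment. ∎

**Theorem 3.2:** Let $k\ge2$ and $\kappa\ge1$. There exist $\tau\in(0,1/\kappa)$ and $C$, depending only on $k$ and $\kappa$, with the following property. Let $w\in\mathcal B$, let $\eta$ be bounded and measurable, and put $r=\eta-w$. Let $\omega$ be Lipschitz with $1/\kappa\le\omega\le\kappa$. Suppose that $s$ is aligned with $w$, that $|s|\le2\kappa$, and that

$$|s-\omega\operatorname{sgn}r|\le\tau\quad\text{a.e. on }\{r\ne0\}.$$

Then, for all $n\ge1$ and $1\le p<\infty$,

$$[w]_{n,p}\le C\Big([\eta]_{n,p}+\int_0^1|r\omega'|\,dt\Big).\tag{3.3}$$

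The proof needs two lemmas. A bounded function is a *block function* if it vanishes outside finitely many disjoint open intervals, called its blocks, and is a.e. positive or a.e. negative on each block. Its *span* is the smallest open interval containing the blocks. A block function $f$ with $b$ blocks is *elementary* if:

- $f\perp\mathcal P_k$;
- consecutive blocks have opposite signs;
- $T_kf$ has exactly $b-1-k$ zeros in the span, and changes sign at each.

Let a subscript $\sigma$ denote convolution with the $N(0,\sigma^2)$ density. If a nonzero block function $f$ has $\nu$ sign changes, then $f_\sigma$ has at most $\nu$ real zeros, counted with multiplicity. This is the variation diminishing property of the Gaussian kernel (Karlin (1968)). Each differentiation of a function vanishing at $\pm\infty$ adds a zero, by Rolle's theorem. We therefore have the following fact.

**(Z)** If also $f\perp\mathcal P_j$, then $(T_jf)_\sigma$ has at most $\nu-j$ zeros, counted with multiplicity. Near $+\infty$ it has the sign of the last block. Near $-\infty$ it has $(-1)^j$ times the sign of the first block. Letting $\sigma\to0$ shows that $T_jf$ has at most $\nu-j$ sign changes.

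**Lemma 3.3:** Let $s$ be a block function. Consider the functions $\lambda\ge0$ that are constant on each block and zero elsewhere. Let $\Lambda$ be the cone of those $\lambda$ for which $\lambda s\perp\mathcal P_k$ and $T_k(\lambda s)$ satisfies prescribed conditions $\ge0$, $\le0$ or $=0$ at finitely many points. If $\lambda$ spans an extreme ray of $\Lambda$, then $\lambda s$ is elementary.

**Proof:** Let $\lambda s$ have $b$ blocks, and put $U=T_k(\lambda s)$. Suppose that $U$ vanishes on a subinterval of the span. This subinterval meets no block of $\lambda s$. The parts of $\lambda$ to its left and to its right then both belong to $\Lambda$, contradicting extremality.

So $U$ vanishes on no such subinterval. If it has $z$ zeros in the span, then $U'$ has at least $z+1$ sign changes, and has more unless $U$ changes sign at each zero. Applying (Z) to $U'=-T_{k-1}(\lambda s)$ gives $z\le b-1-k$. Equality forces $\lambda s$ to be elementary.

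On the other hand, the $b$ positive coordinates of an extreme ray satisfy $b-1$ independent active constraints. Orthogonality accounts for at most $k$ of these, and it implies the conditions at points outside the span. Hence $z\ge b-1-k$. ∎

**Lemma 3.4:** Let $f$ be elementary, let $U=T_kf$, and let $\xi$ lie in a block. Split that block at $\xi$, obtaining pieces $P_0,\dots,P_b$ from left to right. There is a function $\rho$, constant on each piece, such that:

(i) $\rho=0$ on $P_0$ and $P_b$, and $\rho(\xi-)-\rho(\xi+)=1$;

(ii) $\rho$ is nonnegative and nondecreasing to the left of $\xi$, and nonpositive and nondecreasing to the right of $\xi$;

(iii) $\rho f\perp\mathcal P_{k-1}$, and $V=T_{k-1}(\rho f)$ satisfies $VU\ge0$ and vanishes wherever $U$ does.

**Proof:** Put $z=b-1-k$. For small $\sigma$, (Z) shows that $U_\sigma$ has exactly $z$ zeros. They are simple, and they converge to the zeros of $U$ in the span.

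Set $\rho=0$ on $P_0$ and $P_b$. Require that $\rho f\perp\mathcal P_{k-1}$ and that $V_\sigma$ vanish at the zeros of $U_\sigma$. These are $b-2$ homogeneous equations in $b-1$ unknowns, so there is a nonzero solution.

By (Z), $\rho f$ has at least $z+k-1=b-2$ sign changes. It therefore alternates strictly on $P_1,\dots,P_{b-1}$, and $V_\sigma$ has exactly $z$ zeros, all simple. Since $f$ alternates at every junction except $\xi$, we can normalize $\rho$ to satisfy (i) and the sign conditions in (ii). Then $\rho f$ on $P_{b-1}$ has the sign of $f$ on $P_b$. Thus $V_\sigma$ and $U_\sigma$ have the same sign near $+\infty$, and hence everywhere.

For monotonicity, take $c$ different from all values of $\rho$, and consider

$$V_\sigma+cU_\sigma'=\big(T_{k-1}((\rho-c)f)\big)_\sigma.$$

This function has the sign of $cU_\sigma'$ at each zero of $U_\sigma$. It also has that sign near $\pm\infty$, because $\rho$ vanishes on the end pieces. These $z+2$ signs alternate, so there are at least $z+1$ zeros.

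By (Z), $(\rho-c)f$ changes sign at all but at most one of the $b$ junctions. At a junction other than $\xi$, it fails to change sign exactly when $\rho$ crosses $c$. So on each side of $\xi$ the function $\rho$ crosses each level at most once. Since its end values are zero, (ii) follows.

In particular $|\rho|\le1$. Let $\sigma\to0$ along a subsequence on which $\rho$ converges. Then $U_\sigma$ and $V_\sigma$ converge uniformly, and all the assertions pass to the limit. ∎

**Proof of Theorem 3.2:** Constants in this proof depend only on $k$ and $\kappa$.

*Step 1: Reduction to splines.* Approximate the integral in (3.1) by Riemann sums. Treat the positive and negative parts of $D^kw$ separately, with sample points in their supports. The resulting functions $w_j$ converge to $w$ in total variation, and $s$ is aligned with each. Replacing $(w,\eta)$ by $(w_j,w_j+r)$, we may assume that

$$D^kw=\sum_la_l\delta_{y_l}\quad\text{(a finite sum)},\qquad a_l\,T_ks(y_l)\ge0.$$

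For each pair of consecutive atoms of opposite signs, choose a zero of $T_ks$ in the closed interval between them. Together with $0$ and $1$, these zeros $t_j$ divide $[0,1]$ into closed *cells* $I_i$. On each cell, $w$ or $-w$ is $k$-convex.

*Step 2: It suffices to prove a local estimate.* Put

$$\alpha_i=\sup_{I_i}|r|,\qquad\beta_i=\operatorname{osc}_{I_i}\eta+\int_{I_i}|r\omega'|\,dt.$$

We will show that, for some $d=d(k,\kappa)$,

$$\alpha_i\le\tfrac12\max_{|j-i|\le d}\alpha_j+C\sum_{|j-i|\le d}\beta_j.\tag{3.4}$$

Iteration gives $\alpha_i\le C\sum_j2^{-|i-j|/d}\beta_j$. By Minkowski's inequality, the $\ell_p$-norm of any $n$ of the $\alpha_i$ is then bounded by the right side of (3.3).

Now take $n$ non-overlapping intervals. Split each into a union of whole cells and at most two parts lying in single cells. The increment of $w$ over a union of cells $I_i,\dots,I_j$ is at most that of $\eta$ plus $\alpha_i+\alpha_j$, in absolute value. The remaining parts lie in at most $2n$ cells. In the cell $I_i$ their absolute increments sum to at most $k\operatorname{osc}_{I_i}w\le k(2\alpha_i+\beta_i)$. This proves (3.3).

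*Step 3: Choice of an elementary function.* Let $N$ be a large integer, put $d=(k-1)N$, and let $W=\bigcup_{|j-i|\le d}I_j$. Since $w$ is continuous, it is enough for (3.4) to bound $|r(\xi)|$ at interior points $\xi$ of $I_i$. Subtract $\eta(\xi)$ from both $\eta$ and $w$, and set

$$\Delta=\operatorname{osc}_W\eta,\qquad M=\sup_W|w|,\qquad F(u)=(|u|-\Delta)_+.$$

Then $|\eta|\le\Delta$ on $W$. We may assume $|w(\xi)|>\Delta$.

The set $\{t\in W:|w|>\Delta\}$ is a finite union of intervals, and on each of them $s$ has a.e. the strict sign of $-w$. Cut the rest of $[0,1]$ at the points $t_j$ and $y_l$. On each resulting interval, replace $s$ by its $L_2$-projection onto $\mathcal P_k$. This preserves $s\perp\mathcal P_k$ and the values of $T_ks$ at all $t_j,y_l$, and it leaves $|s|\le C$. Now $s$ is a block function, $\xi$ lies in a block, and $F(w)=0$ at every block endpoint interior to $W$.

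Define a measure on $W$ by

$$d\mu=\big(|s+\omega F'(w)|\,|w'|+F(w)|\omega'|\big)\,dt.$$

Where $|w|>\Delta$ we have $|s+\omega F'(w)|\le\tau$. Also $F(w)\le|r|$, and $w$ has at most $k(2d+1)$ monotone pieces in $W$. Hence

$$\mu(W)\le CN(\Delta+\tau M)+\int_W|r\omega'|\,dt.\tag{3.5}$$

On each side of $I_i$ on which $W$ contains $d$ cells, divide these cells into $N$ *groups* $K$ of $k-1$ consecutive cells. On a side with fewer cells, $W$ reaches the end of $[0,1]$ and we form no groups.

Let $\Lambda$ be the cone of Lemma 3.3 with the conditions $T_k(\lambda s)(t_j)=0$ and $a_lT_k(\lambda s)(y_l)\ge0$. The function equal to $1$ on all blocks lies in $\Lambda$, so it is a finite sum of elements of extreme rays. For any measure $\pi$ of mass at most one, some summand satisfies $\lambda(\xi)>0$ and $\int\lambda\,d\pi\le\lambda(\xi)$. Take for $\pi$ the measure $\mu/(2\mu(W))$ plus $1/(4N)$ times the uniform distribution on each group, omitting the first term if $\mu=0$. After rescaling, $\lambda s$ is elementary and

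$$\lambda(\xi)=1,\qquad\int\lambda\,d\mu\le2\mu(W),\qquad\sum_K\frac1{|K|}\int_K\lambda\,dt\le4N.\tag{3.6}$$

Apply Lemma 3.4 to $\lambda s$, obtaining $U,\rho,V$. Extend $\rho$ over the gaps so that (ii) still holds.

*Step 4: Groups on which $V$ is small.* Consider a side that has groups. By (3.6), more than $N/2$ of them satisfy $\int_K\lambda\le8|K|$. Since $\rho$ is monotone there, we can choose one of these, $K$, in whose interior $|\rho-c|\le2/N$ for a constant $c$. Let

$$Q=V+cU'=T_{k-1}((\rho-c)\lambda s).$$

Each of $Q,Q',\dots,Q^{(k-2)}$ has a zero in $K$. This is clear if $K$ contains a point outside the span of $\lambda s$. Otherwise $K$ contains $k$ consecutive zeros of $U$. At these points $V=0$ and $U'$ alternates weakly in sign. So $Q$ alternates weakly, and so do its consecutive divided differences of each order up to $k-2$. This gives the zeros.

Consequently

$$\sup_K|Q|\le|K|^{k-2}\int_K|Q^{(k-1)}|\le C|K|^{k-1}/N.$$

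Since $U$ vanishes at the ends of $K$, we have $\int_KU'\operatorname{sgn}U=0$. By (iii),

$$\int_K|V|=\int_KQ\operatorname{sgn}U\le C|K|^k/N.\tag{3.7}$$

*Step 5: Proof of (3.4).* Let $\chi$ be a smooth cutoff. It rises from $0$ to $1$ in the middle half of the longest cell of the chosen left group. It falls back to $0$ in the same way in the chosen right group. On a side without groups, let $\chi=1$. In each chosen group we can arrange $|\chi^{(j)}|\le C|K|^{-j}$ for $j\le k$. Consider

$$\mathcal I=\int\rho\lambda s\,(\chi w)'\,dt=\int V(y)\,D^k(\chi w)(dy).$$

The equality follows from Taylor's formula and $\rho\lambda s\perp\mathcal P_{k-1}$.

By (iii), $a_lV(y_l)\ge0$ for every $l$. By (2.3), the difference $D^k(\chi w)-\chi D^kw$ is a function supported in the chosen groups and bounded there by $CM|K|^{-k}$. Thus (3.7) gives

$$\mathcal I\ge-CM/N.$$

For an upper bound, write $s=-\omega F'(w)+(s+\omega F'(w))$ in the term containing $w'$. Integrate $\chi\rho\lambda\omega\,(F(w))'$ by parts on each piece. The only boundary term that survives is the one at $\xi$. Indeed, $F(w)$ vanishes at the other endpoints inside $W$, and $\chi$ or $\rho\lambda$ vanishes at the ends of $W$. Therefore

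$$\mathcal I\le-\omega(\xi)F(w(\xi))+\int\chi'\rho\lambda\,\big(sw+\omega F(w)\big)\,dt+\int\lambda\,d\mu.$$

Here $\chi'\rho\ge0$ and $\int|\chi'|\lambda\le C$. Moreover $sw+\omega F(w)\le C\Delta+\tau M$ on $W$. Combining the two bounds on $\mathcal I$ with (3.5) and (3.6), we obtain

$$|r(\xi)|=\Delta+F(w(\xi))\le C\Big(\frac1N+N\tau\Big)M+CN\Delta+C\int_W|r\omega'|\,dt,$$

where $C$ does not depend on $N$ or $\tau$. Choose $N$ large and then $\tau$ small, so that the coefficient of $M$ is at most $1/2$. Since $M\le\sup_W|r|+\Delta$, this proves (3.4). ∎

## 4 Rate of Convergence of the Estimator

The first result holds path by path and assumes nothing about the law of $G$.

**Theorem 4.1:** There are $c_0>0$ and $C$, depending only on $m,L,x_0$, with the following property. If $\theta\in\Theta$, $\varepsilon\|G\|_\infty\le c_0$ and $\delta\le c_0$, then every minimizer in (2.2) satisfies

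$$\Big[\int_0^{\,\cdot}(\theta^*-\theta)\,du\Big]_{n,p}\le C\big(\varepsilon[G]_{n,p}+\delta^{m+1}\big)\qquad\text{for all }n\ge1,\ 1\le p<\infty.$$

**Proof:** *Step 1: Preliminary bounds.* Let $x_t=x_0\exp\int_0^t\theta$, and let $x^*$ be the fitted trajectory. Solving (2.1) gives

$$X=x(1+\varepsilon Y),\qquad Y_t=\frac{G_t}{x_t}+\int_0^t\frac{\theta(u)G_u}{x_u}\,du.\tag{4.1}$$

Put $\eta=\log(X/x)$. For small $c_0$,

$$\|\eta\|_\infty\le[\eta]_{n,p}\le C\varepsilon[G]_{n,p}.\tag{4.2}$$

From $\|Z-x^*\|_1\le\|Z-x\|_1$ and the triangle inequality, applied separately on $\Gamma$ and its complement,

$$\|x^*-x\|_1\le2\|X-x\|_1+2\delta\|x^*-x\|_\infty.\tag{4.3}$$

Since $\|x^*\|_\infty\le e^{2L}\|x^*\|_1$, this gives $\|x^*\|_\infty\le C$, and then $\|x^*-x\|_1\le Cc_0$. The function $x^*-x$ has a bounded Lipschitz constant, so it is uniformly small when $c_0$ is small.

Thus $w=\log(x^*/x)$ is well defined and uniformly small. It satisfies $w'=\theta^*-\theta$ and $|w^{(k)}|\le2L$. Lemma 2.2 gives $\|\theta^*\|_\infty<2L$. Put $r=\eta-w$. From (4.3) and $\|w\|_\infty\le\|w\|_1+\operatorname{osc}w$, we get

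$$\|r\|_1\le C(\|\eta\|_\infty+\delta\operatorname{osc}w).\tag{4.4}$$

Suppose that $v^{(k)}=\varphi w^{(k)}$ with $\varphi\ge0$ bounded. For small $u>0$, the trajectory $x^*e^{-uv}$ is admissible in (2.2), because the $m$-th derivative of its drift is $(1-u\varphi)\theta^{*(m)}+u\varphi\theta^{(m)}$. Differentiate the criterion at $u=0$ and apply Lemma 3.1 with $e=Z-x^*$ and $\omega=x^*$. We obtain $s$ aligned with $w$ such that

$$|s|\le\omega,\qquad s=\omega\operatorname{sgn}r\ \text{ on }\{r\ne0\}\setminus\Gamma.$$

Here $1/\kappa\le\omega\le\kappa$ and $|\omega'|\le C$, with $\kappa=\kappa(L,x_0)$. Let $\tau$ be given by Theorem 3.2. That theorem does not yet apply, because $s$ may have the wrong sign on $\Gamma$. We now modify $w$, $s$ and $\eta$ near $\Gamma$.

*Step 2: Enlarging $\Gamma$.* Let $\gamma\in(0,1)$ be a small constant, fixed in Step 4. Let $A$ be the union of all open intervals $I\subset(0,1)$ with $|I\cap\Gamma|>\gamma|I|$. Then $A$ contains almost all of $\Gamma$. By the covering lemma for intervals, $|A|\le2\delta/\gamma$, which is less than $1$ for small $c_0$.

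Let $a\in(0,1)$ be an endpoint of a component of $A$. Since $a\notin A$,

$$|I\cap\Gamma|\le\gamma|I|\quad\text{for every interval }I\subset(0,1)\text{ with endpoint }a.\tag{4.5}$$

*Step 3: Simplifying $w$ on $A$.* Let $J$ be a component of $A$. If $J$ has $0$ or $1$ as an endpoint, replace $w$ on $\bar J$ by its Taylor polynomial of degree $k-1$ at the other endpoint.

Otherwise, replace the measure $w^{(k)}dt$ on $J$ by a measure on $\bar J$ with at most $k$ atoms. We require the same integrals against $\mathcal P_k$, no larger total variation, and a nonnegative product with $T_ks$. Carathéodory's theorem gives such a measure with $k+1$ atoms. Their moment vectors are linearly dependent, so one atom can be eliminated without increasing the total variation.

Each replacement changes $w$ only on $\bar J$, by a function of total variation at most $C|J|^k$. Call the result $\tilde w$. Then $s$ is aligned with $\tilde w$, and

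$$\operatorname{TV}(\tilde w-w)\le C|A|^k.\tag{4.6}$$

*Step 4: Correcting $s$.* Let $\mathcal S_J$ be the space of splines of order $k$ on $J$ whose interior knots are those of $\tilde w$. Its B-spline basis satisfies $0\le B_i\le1$ and

$$\sum_i|c_i|\,|\operatorname{supp}B_i|\le D_k\int_J\Big|\sum_ic_iB_i\Big|,$$

where $D_k$ depends only on $k$. This is de Boor's stability theorem (DeVore and Lorentz (1993), Chapter 5).

A B-spline has $k+1$ knots. There are at most $k$ interior knots, and none when $J$ touches $0$ or $1$. Hence (4.5) applies to every $\operatorname{supp}B_i$, and

$$\int_{J\cap\Gamma}|f|\le\gamma D_k\int_J|f|,\qquad f\in\mathcal S_J.$$

Take $\gamma=\tau/(2\kappa D_k)$. Suppose that $r$ has no zero in $J$. Then the functional $f\mapsto\int_J(s-\omega\operatorname{sgn}r)f$ on $\mathcal S_J$ has norm at most $\tau$ with respect to $L_1(J)$. By the Hahn-Banach theorem it is represented by a function $e_J$ with $|e_J|\le\tau$.

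Replace $s$ on each such $J$ by $\omega\operatorname{sgn}r+e_J$, and call the result $\tilde s$. Then $\tilde s\perp\mathcal P_k$. Also $T_k\tilde s=T_ks$ outside $A$ and at the knots of $\tilde w$. So $\tilde s$ is aligned with $\tilde w$.

*Step 5: Conclusion.* Let $A_0$ be the union of the components in which $r$ has a zero. Let $\psi$ map each of these components to one such zero, and be the identity elsewhere. Put $\tilde r=r1_{[0,1]\setminus A_0}$ and

$$\tilde\eta=\tilde w+\tilde r=\eta\circ\psi+(w-w\circ\psi)+(\tilde w-w).$$

Since $\psi$ is nondecreasing, $[\eta\circ\psi]_{n,p}\le[\eta]_{n,p}$. Also $\operatorname{TV}(w-w\circ\psi)\le2|A|\,\|w'\|_\infty$.

Theorem 3.2 applies to $(\tilde w,\tilde\eta,\tilde s)$. Together with (4.2), (4.4), (4.6) and Lemma 2.2, it gives

$$[w]_{n,p}\le C\big(\varepsilon[G]_{n,p}+\delta^k+\delta(\operatorname{osc}w)^{m/k}\big).$$

By Young's inequality, the last term contributes at most $\frac12\operatorname{osc}w+C\delta^k$. Since $\operatorname{osc}w\le[w]_{n,p}<\infty$, the theorem follows. ∎

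**Theorem 4.2:** Assume (A) and $\delta\le c_0$, and let $q^*=(m+1-H)/(mH)$. Then

$$R_q(\theta^*)\le C\delta^{m+1/q}+C\begin{cases}\varepsilon^{m/(m+1-H)},&1\le q<q^*,\\ \varepsilon^{m/(m+1-H)}\log(1/\varepsilon),&q=q^*,\\ \varepsilon^{(m+1/q)/(m+1)},&q^*<q\le\infty.\end{cases}$$

The constant is the same for all $G$ satisfying (A) with the given $H$.

**Proof:** By Lemma 2.1, the event $\varepsilon\|G\|_\infty>c_0$ has probability at most $C\varepsilon$, which is negligible.

Let $q<\infty$ and $p=(mq+1)/k$. Let $n$ be a power of two of order $\varepsilon^{-1/(k-H)}$. Outside that event, Theorem 4.1 and Lemma 2.2 give

$$\|\theta^*-\theta\|_q\le C\big(n^{-m}+(\varepsilon[G]_{n,p})^{p/q}+\delta^{m+1/q}\big).$$

Note that $pH<1$ exactly when $q<q^*$. By Lemma 2.1, $E[G]_{n,p}$ is $O(n^{1/p-H})$, $O(1+\log n)$ or $O(1)$ in the three cases. Since $p\le q$, Jensen's inequality gives the stated bounds. For $q=\infty$, use the first bound of Lemma 2.2 and Theorem 4.1 with $n=1$. ∎

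**Remarks:** We always have $q^*>1/H>1$. For the Wiener process, $q^*=2+1/m$, so the $L_2$-loss is covered. Gaussianity enters only through the bounds $E|G_t-G_u|^a\le C_a|t-u|^{aH}$ for $a\ge1$. Theorem 4.2 therefore also holds for the Hermite noise considered by Prakasa Rao (2025).

## 5 Optimality of the Rates

**Theorem 5.1:** Let $G$ be a fractional Brownian motion with index $H\in(0,1)$, let $1\le q\le\infty$, and let $\varepsilon,\delta$ be sufficiently small. Then:

(a) every estimator $\hat\theta$, even one that uses $x_0,\varepsilon,H,\delta$, satisfies

$$R_q(\hat\theta)\ge c\big(\varepsilon^{m/(m+1-H)}+\delta^{m+1/q}\big);$$

(b) the minimum $L_1$-norm estimator satisfies $R_q(\theta^*)\ge c\,\varepsilon^{(m+1/q)/(m+1)}$.

**Proof:** (a) The drifts $0$ and $L(t-1+\delta)_+^m/m!$ produce the same path on $[0,1-\delta]$. They cannot be distinguished if $Z=0$ on the remaining interval. This gives the term $\delta^{m+1/q}$.

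For the other term, take $Z=X$. We use the following form of Girsanov's theorem. If $f$ is a continuous adapted process supported in $[0,1]$, the relative entropy of the law of $G+\int_0^{\cdot} f$ with respect to that of $G$ is at most

$$CE\|f\|_H^2,\qquad\|f\|_H^2=\int_{\mathbb R}|\hat f(u)|^2|u|^{2H-1}\,du.\tag{5.1}$$

Indeed, the spectral representation bounds the Cameron-Martin norm of $\int_0^{\cdot} f$ by $C\|f\|_H$. The Volterra representation (Decreusefond and Üstünel (1999)) turns this shift into an adapted shift of a Wiener process with the same norm. The entropy of such a shift is at most half its expected squared norm (Lehec (2013)).

Fix a smooth $\phi\not\equiv0$ supported in $(0,1)$ with $|\phi|,|\phi^{(m)}|\le L/2$. For $b\in\{0,1\}^n$, let

$$\theta_b(t)=\frac{Lt^m}{2\,m!}+n^{-m}\sum_{i=0}^{n-1}b_i\,\phi(nt-i).\tag{5.2}$$

These functions belong to $\Theta$. Suppose that $b,b'$ differ only in the $i$-th coordinate. The bijection $X\mapsto\varepsilon^{-1}(X-x_0-\int_0^{\cdot}\theta_{b'}X)$ gives $G$ under $\theta_{b'}$. Under $\theta_b$ it gives $G+\int_0^{\cdot} f$, where $f=\varepsilon^{-1}(\theta_b-\theta_{b'})X$. By scaling,

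$$\|f\|_H^2=\varepsilon^{-2}n^{-2(k-H)}\big\|\phi(\cdot)X_{(i+\cdot)/n}\big\|_H^2.$$

The last norm is at most a constant times the $C^\alpha$-norm of $X$, for any $\alpha$ with $(H-\frac12)_+<\alpha<H$. That norm has a bounded second moment.

Choose $n$ of order $\varepsilon^{-1/(k-H)}$, large enough that the entropy is at most $1/2$. Neighboring drifts are $cn^{-k}$ apart in $L_1$. Assouad's lemma (Tsybakov (2009)) gives $R_q(\hat\theta)\ge R_1(\hat\theta)\ge cn^{-m}$.

(b) We choose a drift for which the estimator must follow a rise in the noise within a very short interval. Take $Z=X$ and $h=a\varepsilon^{1/k}$. Let $\theta$ vanish at $0$ together with its first $m-1$ derivatives, and let

$$\theta^{(m)}=L\ \text{ on }[0,\tfrac12],\qquad\theta^{(m)}=0\ \text{ on }(\tfrac12,\tfrac12+h),\qquad\theta^{(m)}=(-1)^mL\ \text{ on }[\tfrac12+h,1].$$

Then $\theta\in\Theta$. For a large constant $a$, there is a smooth function $S_\varepsilon$ that rises from $0$ to $1$ on the middle interval, is constant on either side, and satisfies $\varepsilon|S_\varepsilon^{(k)}|\le L$. So $xe^{\varepsilon S_\varepsilon}$ is admissible in (2.2) for small $\varepsilon$.

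Let $S=1_{(1/2,1]}$ and fix $\beta>0$. As $\varepsilon\to0$, the linear map $G\mapsto Y$ in (4.1) converges in norm to an isomorphism of the space of continuous functions vanishing at $0$. Fractional Brownian motion has full support in this space. Hence there is a fixed event of positive probability on which $G$ is uniformly bounded and $\|Y-S\|_1\le\beta$ for all small $\varepsilon$.

On this event, $w=\log(x^*/x)$ is uniformly small, by Step 1 in the proof of Theorem 4.1. Comparing $x^*$ with $xe^{\varepsilon S_\varepsilon}$ gives, for small $\varepsilon$,

$$\|w/\varepsilon-S\|_1\le C\beta.$$

We can therefore choose $k$ uniformly separated points in $[0,1/3]$, and $k$ more in $[2/3,1]$, at which $|w/\varepsilon-S|\le C\beta$.

On $[0,\frac12]$ we have $w^{(k)}\le0$. By the remainder formula for Lagrange interpolation, $w(\frac12)$ is at most the value at $\frac12$ of the polynomial interpolating $w$ at the first $k$ points. Thus $w(\frac12)\le C\beta\varepsilon$. On $[\frac12+h,1]$ we have $(-1)^kw^{(k)}\ge0$, and the same argument gives $w(\frac12+h)\ge(1-C\beta)\varepsilon$.

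For small $\beta$, then, $w$ increases by at least $\varepsilon/2$ over an interval of length $h$. By Hölder's inequality,

$$\|\theta^*-\theta\|_q=\|w'\|_q\ge\tfrac12\varepsilon h^{1/q-1}=c\,\varepsilon^{(m+1/q)/k}.\qquad∎$$

**Remarks:** For fractional Brownian motion, Theorems 4.2 and 5.1 determine the order of $R_q(\theta^*)$ for every $q\ne q^*$. We do not know the exact order at $q=q^*$.

## 6 Monotone and Convex Drifts

Under a shape restriction the estimator needs no constant at all. Here $\delta=0$, and we fit on the logarithmic scale.

Let $\mathcal M$ be the set of $\theta$ with $|\theta|\le L$ and $D^m\theta\ge0$. These drifts are nondecreasing when $m=1$ and convex when $m=2$. If $X>0$ on $[0,1]$, let $\tilde g$ minimize $\int_0^1|\log X_t-g(t)|\,dt$ over all continuous $k$-convex functions $g$ on $[0,1]$, and put $\tilde\theta=\tilde g'$. Otherwise put $\tilde\theta=0$.

**Theorem 6.1:** A minimizer exists. Under (A), every measurable choice satisfies

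$$\sup_{\theta\in\mathcal M}E\min\{1,\|\tilde\theta-\theta\|_1\}\le C\varepsilon^{m/(m+1-H)}.$$

For fractional Brownian motion this rate is minimax over $\mathcal M$.

**Proof:** Let $g_j$ be a minimizer subject to $0\le g^{(k)}\le j$. Apply Lemma 3.1 and Theorem 3.2 with $w=g_j$, $\eta=\log X$ and $\omega=1$. They bound $\operatorname{osc}g_j$ uniformly in $j$, and $\|g_j\|_1$ is bounded as well. By (2.3), a subsequence converges in $(0,1)$ to a bounded $k$-convex function. This limit is piecewise monotone, so it extends continuously to $[0,1]$. It is a minimizer, because Bernstein polynomials preserve $k$-convexity and converge uniformly.

Now let $\tilde g$ be any minimizer, and put $w=\tilde g-\log x$. Suppose that $\varepsilon\|G\|_\infty\le c_0$. Lemma 3.1, Theorem 3.2 with $\omega=1$, and (4.2) give $[w]_{n,1}\le C\varepsilon[G]_{n,1}$. We claim that

$$\|w'\|_1\le C([w]_{n,1}+n^{-m}).\tag{6.1}$$

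Take the intervals $J=[2^{-j-1},2^{-j}]$ for $1\le j\le1+\lceil m\log_2n\rceil$, together with their reflections about $1/2$. Their concentric doubles $2J$ lie in $[0,1]$ and have bounded overlap. Applying (2.3) to $\tilde g$ and to $\log x$ gives

$$|D^kw|(J)\le C|J|^{-m}(\operatorname{osc}_{2J}w+|J|).$$

Cut $J$ into $n_J=\lceil n_0+n2^{-j/(2m)}\rceil$ equal intervals $I$, where $n_0$ is a large constant. By (2.4),

$$\int_J|w'|\le C\sum_I\operatorname{osc}_Iw+Cn_J^{-m}(\operatorname{osc}_{2J}w+|J|).$$

There are at most $Cn$ intervals $I$ in all, so the first terms sum to at most $C[w]_{n,1}$. For large $n_0$, the second terms sum to at most $\frac12\|w'\|_1+Cn^{-m}$. The two remaining end intervals have length at most $n^{-m}$. Since $\tilde g$ has at most $k$ monotone pieces, they contribute at most $C(\operatorname{osc}w+n^{-m})$. As $\|w'\|_1<\infty$, this proves (6.1).

By Lemma 2.1, the risk is at most $C(\varepsilon n^{1-H}+n^{-m})$. Take $n$ of order $\varepsilon^{-1/(k-H)}$. The lower bound follows from the proof of Theorem 5.1(a), since the functions (5.2) belong to $\mathcal M$. ∎
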